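# PATHWISE EULER–LAGRANGE CONDITIONS FOR NONCONVEX DIFFERENTIAL INCLUSIONS WITH FREE TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a free-time Bolza problem with general endpoint constraints for an autonomous nonconvex differential inclusion. The inclusion is pseudo-Lipschitzian within a given velocity radius, the cost and constraint functions are locally Lipschitzian, and the reference arc is a Lipschitzian $W^{1,1}$-local minimizer. We sharpen the refined Euler–Lagrange inclusion: there is one adjoint arc for which the convex combinations in that inclusion can be made to reproduce the derivative of any prescribed Lipschitzian mapping along the optimal trajectory. The same multipliers satisfy the transversality and constancy conditions, and the maximum condition within the given radius. Consequently, subgradients need only be collected in a hypersurface transversal to the trajectory. An example shows that the new inclusion rejects an arc satisfying the refined Euler–Lagrange, Hamiltonian, maximum, constancy and transversality conditions.

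## 1. Introduction

We study the problem $(P)$ of minimizing

$$J[x,T]=\varphi_0(x(0),x(T),T)+\int_0^T f(x(t),\dot x(t))\,dt \tag{1.1}$$

over Lipschitzian solutions of

$$\dot x(t)\in F(x(t))\quad\text{a.e. }t\in[0,T]. \tag{1.2}$$

The time $T$ is free, and $(x(0),x(T),T)$ is subject to inequality, equality and geometric constraints. No convexity is imposed on $F(x)$ or $f(x,\cdot)$.

For convex-valued inclusions, Clarke [6, Section 3.6] obtained free-time conditions in Hamiltonian form. Mordukhovich [14, Theorem 6.1] treated the nonconvex problem by discrete approximations. He assumed that $F$ is bounded and Lipschitzian, that the problem is stable under relaxation, and that the optimal velocity is Riemann integrable. His conclusion is the *refined Euler–Lagrange inclusion*

$$\dot p(t)\in\operatorname{co}\{u\mid (u,p(t))\in\lambda_0\partial f(\bar x(t),\dot{\bar x}(t))+N((\bar x(t),\dot{\bar x}(t));\operatorname{gph}F)\}, \tag{1.3}$$

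together with a transversality condition involving the mean value of the pseudo-Hamiltonian $H(x,v,p,\lambda_0)=\langle p,v\rangle-\lambda_0f(x,v)$.

The relaxation and Riemann integrability assumptions have since been removed. Following Ioffe and Rockafellar [11], Ioffe [9] and Vinter and Zheng [18] proved the Euler–Lagrange inclusion together with the maximum condition for nonconvex inclusions. A change of time adds the constancy of $H$; see [16, Chapter 8]. Clarke [7] requires only pseudo-Lipschitzian behavior near the optimal velocity; see also [4, 10]. For nonconvex $F$, the Hamiltonian inclusion is necessary for strong minimizers [7] but not for $W^{1,1}$-local ones [17]. Milyutin [13] gave a further refinement for convex inclusions with smooth endpoint data. To our knowledge, (1.3) with the maximum, constancy and transversality conditions is the strongest published first-order test for $W^{1,1}$-local minimizers of the general problem $(P)$.

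Our goal is to reduce the right-hand side of (1.3). Its convex hull admits every mixture of subgradients found near $\bar x(t)$. We show that one needs only the mixtures that can be collected along arcs nearly parallel to $\bar x$. In pointwise terms, under hypotheses (H1)–(H3) below, the adjoint arc can be chosen so that **for every** locally Lipschitzian mapping $g$,

$$\Big(\dot p(t),\frac{d}{dt}g(t,\bar x(t))\Big)\in\operatorname{co}\Big\{\lim_{j\to\infty}\big(u_j,\ \nabla g(t,x_j)(1,\dot{\bar x}(t))\big)\Big\}\quad\text{a.e.} \tag{1.4}$$

Here $x_j\to\bar x(t)$, and $u_j$ satisfies an approximate Euler–Lagrange relation *at the same point* $x_j$. We call (1.4) the *pathwise Euler–Lagrange inclusion*. The choice $g=0$ gives (1.3). Other choices show the following.

- The points $x_j$ may be confined to the leaf through $\bar x(t)$ of any $C^1$ transversal foliation by hypersurfaces (Corollary 6.3).
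- Lipschitzian drifts and potentials of class $W^{2,s}$, $s>n-1$, enter the adjoint relation through a single-valued gradient, almost everywhere on $\{\dot{\bar x}\ne0\}$ (Corollary 6.4).
- The new conditions are strictly stronger than the test above, already under the Lipschitz and boundedness hypotheses of [14] (Example 6.5).
- For Lipschitzian time dependence, the inclusions with subgradients in $(t,x,v)$ and in $(x,v)$ hold with the same multipliers (Theorem 6.6).

Theorem 6.7 shows that (1.4) exactly characterizes weak limits of unconvexified Euler–Lagrange vectors along arcs converging to $\bar x$ in $W^{1,1}$.

The proof builds on known devices. We use Ekeland's principle with a distance penalty as in [7, 9, 18], the metric approximation of endpoint constraints from [15], and the classical change of time. We then mollify a Hamiltonian in the state variable. Mollification was used by Warga [19] for control systems and by Aseev [2], the closest work in method, for convex inclusions. Our additional observation is that the mollified adjoint equation averages subgradients over *translates of a single arc*, and that this information survives in the limit. Testing by total derivatives is familiar from the theory of holonomic measures [12], and the chain rule along curves underlies the conservative fields of [5]. The test function in Theorem 6.7 is modeled on the width functions of [1].

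Section 2 states the problem. Section 3 constructs smooth approximations, and Section 4 introduces the differential constructions. Section 5 derives optimality conditions for the approximations. Section 6 contains the main theorem and its consequences, and Section 7 discusses their scope. Throughout, $B$ is the closed unit ball and $\iota_C$ is the indicator function of $C$, with values $0$ and $\infty$.

## 2. Problem Formulation

Problem $(P)$ is to minimize (1.1) over $T>0$ and $x\in W^{1,\infty}([0,T];\mathbf R^n)$ satisfying (1.2), where $\zeta=(x(0),x(T),T)$ must satisfy

$$\varphi_i(\zeta)\le0\ \ (1\le i\le q),\qquad \varphi_i(\zeta)=0\ \ (q<i\le q+r),\qquad \zeta\in\Omega. \tag{2.1}$$

**2.1. DEFINITION.** A feasible pair $(\bar x,\bar T)$ is a *$W^{1,1}$-local minimizer* if $J[x,T]\ge J[\bar x,\bar T]$ for all feasible pairs for which

$$|T-\bar T|+|x(0)-\bar x(0)|+\int_0^{\min\{T,\bar T\}}|\dot x-\dot{\bar x}|\,dt \tag{2.2}$$

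is sufficiently small.

Fix such a pair, and put $\bar J=J[\bar x,\bar T]$ and $\bar\zeta=(\bar x(0),\bar x(\bar T),\bar T)$. Fix a bounded Borel representative of $\dot{\bar x}$, an open set $U\supset\bar x([0,\bar T])$, and a radius $R\in(0,\infty]$. We regard $F$ as defined on $U$ and assume the following.

**(H1)** The graph of $F$ is closed in $U\times\mathbf R^n$. For each $R_1\in(0,R)$ there are $l,\delta>0$ such that, for a.e. $t$,

$$F(x)\cap(\dot{\bar x}(t)+R_1B)\subset F(x')+l|x-x'|B\qquad\forall x,x'\in\bar x(t)+\delta B. \tag{2.3}$$

**(H2)** The function $f$ is Lipschitzian around each point of $\operatorname{gph}F$.

**(H3)** The functions $\varphi_i$ are Lipschitzian, and $\Omega$ is closed, around $\bar\zeta$.

By (H2), $f$ is Lipschitzian on compact subsets of $\operatorname{gph}F$. The hypotheses of [14, Theorem 6.1] imply (H1)–(H3) with $R=\infty$.

## 3. Smooth Approximations

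Fix $R_0\in(0,R)$. Choose $\delta>0$ so small that $R_1:=R_0+4\delta<R$, that (2.3) holds, and that $U_0:=\bar x([0,\bar T])+\delta B\subset U$. Put

$$E(x)=\{(v,f(x,v))\mid v\in F(x)\}\quad(x\in U_0),\qquad E(x)=\emptyset\quad(x\notin U_0).$$

Let $m_f$ bound $|f(x,v)|$ for $x\in U_0$, $v\in F(x)$, $|v|\le\|\dot{\bar x}\|_\infty+R_0$. Set

$$Q(t)=(\dot{\bar x}(t)+R_0B)\times[-m_f,m_f],\qquad \bar w(t)=(\dot{\bar x}(t),f(\bar x(t),\dot{\bar x}(t))).$$

By (H1) and (H2), there is $l_E$ such that

$$E(x)\cap(Q(t)+4\delta B)\subset E(x')+l_E|x-x'|B\qquad\forall x,x'\in\bar x(t)+\delta B. \tag{3.1}$$

For $w\in Q(t)+3\delta B$ define

$$d_E(x,w)=\min\{\delta,\operatorname{dist}(w,E(x))\},$$
$$\ell(t,x,w)=\min\{\delta,\ d_E(x,w)+\tfrac12\operatorname{dist}(w,Q(t)+\delta B)\}.$$

Both functions are Borel and Lipschitzian in $w$. Both are $l_E$-Lipschitzian in $x\in\bar x(t)+\delta B$, because a point of $E(x)$ within $\delta$ of $w$ belongs to the left-hand side of (3.1).

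A *process* is a pair $\xi=(x_0,c)$, where $x_0\in\mathbf R^n$ and $c=(\alpha,w)$ is measurable with

$$c(t)\in W(t):=[\tfrac12,\tfrac32]\times(Q(t)+3\delta B),\qquad t\in[0,\bar T].$$

We write $w=(v,\beta)$. The *state* $z=(x,y,\theta)$ of the process is given by

$$\dot z=A(c):=\alpha\,(v,\beta,1),\qquad z(0)=(x_0,0,0),$$

and we put $\zeta(z)=(x(0),x(\bar T),\theta(\bar T))$. Processes form a complete space under the metric

$$d(\xi,\xi')=|x_0-x_0'|+\|c-c'\|_{L^1}.$$

Let $C_0\ge1$ be a common Lipschitz constant of $A$ on the sets $W(t)$. Put $\bar c=(1,\bar w)$ and $\bar\xi=(\bar x(0),\bar c)$.

**3.1. LEMMA.** *There is $\delta_1\in(0,\delta/(2C_0)]$ with the following property. If $d(\xi,\bar\xi)\le\delta_1$, $w(t)\in E(x(t))$ a.e., and $\zeta(z)$ satisfies (2.1), then $\varphi_0(\zeta(z))+y(\bar T)\ge\bar J$.*

*Proof.* The function $\theta$ is bi-Lipschitzian. The arc $x\circ\theta^{-1}$ on $[0,\theta(\bar T)]$ is feasible for $(P)$, has velocity $v\circ\theta^{-1}$, and has cost $\varphi_0(\zeta(z))+y(\bar T)$. Extend $\dot{\bar x}$ by zero. For this arc the integral in (2.2) is at most

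$$\tfrac32\|v-\dot{\bar x}\|_{L^1}+\tfrac32\|\dot{\bar x}-\dot{\bar x}\circ\theta\|_{L^1}.$$

The last norm tends to zero with $\|\alpha-1\|_{L^1}$: approximate $\dot{\bar x}$ in $L^1$ by continuous functions and use $\dot\theta\ge1/2$. Hence Definition 2.1 applies when $\delta_1$ is small. $\square$

Let $\Omega_0$ be the intersection of $\Omega$ with a small closed ball around $\bar\zeta$. For an integer $k>2/\delta_1$, $\zeta'\in\Omega_0$ and $y\in\mathbf R$, put

$$\nu_0=(\varphi_0(\zeta')+y-\bar J+k^{-2})^+,\qquad \nu_i=\varphi_i(\zeta')^+\ \ (1\le i\le q),\qquad \nu_i=\varphi_i(\zeta')\ \ (i>q),$$

$$\Phi_k(\zeta',\zeta,y)=\Big(|\zeta-\zeta'|^2+\sum_{i=0}^{q+r}\nu_i^2\Big)^{1/2},\qquad \Psi_k(z)=\min_{\zeta'\in\Omega_0}\Phi_k(\zeta',\zeta(z),y(\bar T)).$$

The functional

$$I_k(\xi)=\Psi_k(z)+\int_0^{\bar T}\ell(t,x(t),w(t))\,dt$$

is continuous and nonnegative on the ball $d(\xi,\bar\xi)\le\delta_1$, and $I_k(\bar\xi)\le k^{-2}$. Ekeland's principle [8] gives a process $\xi_k$, with control $c_k=(\alpha_k,w_k)$ and state $z_k=(x_k,y_k,\theta_k)$, such that

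$$d(\xi_k,\bar\xi)\le k^{-1},\qquad I_k(\xi_k)\le k^{-2},\qquad I_k(\xi)+k^{-1}d(\xi,\xi_k)\ge I_k(\xi_k) \tag{3.2}$$

for all $\xi$ in that ball. By Lemma 3.1,

$$\Psi_k(z_k)>0\quad\text{or}\quad\int_0^{\bar T}d_E(x_k(t),w_k(t))\,dt>0. \tag{3.3}$$

We now smooth this problem. Let $\rho$ be a smooth radial probability density on $\mathbf R^n$, positive exactly on the interior of $B$. The sets

$$\Gamma_k(t,x)=\{(A(c),\ \ell(t,x,w),\ |c-c_k(t)|)\mid c=(\alpha,w)\in W(t)\}$$

are compact, uniformly bounded, and measurable in $(t,x)\in[0,\bar T]\times\mathbf R^n$. A *feedback* is a measurable a.e. selection $\mu=(\mu^z,\mu^\ell,\mu^d)$ of $\operatorname{co}\Gamma_k$. For $0<\sigma<\delta/2$ put

$$\mu_\sigma(t,x)=\int_B\mu(t,x+\sigma b)\rho(b)\,db.$$

This function is smooth in $x$, with bounded derivatives of each order. A pair $(x_0,\mu)$ therefore determines a state $z=(x,y,\theta)$ and two numbers by

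$$\dot z=\mu^z_\sigma(t,x),\qquad z(0)=(x_0,0,0),$$
$$\Lambda=\int_0^{\bar T}\mu^\ell_\sigma(t,x(t))\,dt,\qquad D=|x_0-x_k(0)|+\int_0^{\bar T}\mu^d_\sigma(t,x(t))\,dt.$$

Since $|\mu^z-A(c_k(t))|\le C_0\mu^d$, we have

$$|z(0)-z_k(0)|+\|\dot z-\dot z_k\|_{L^1}\le C_0D. \tag{3.4}$$

The approximating problem $(P_{k\sigma})$ is

$$\text{minimize}\quad\sqrt{\Psi_k(z)^2+\sigma^2}+\Lambda+2k^{-1}D\quad\text{subject to}\quad D\le\delta_1/2.$$

All its admissible states satisfy $\|x-\bar x\|_\infty\le\delta/2$.

**3.2. THEOREM.** *Problem $(P_{k\sigma})$ has an optimal solution, and every optimal solution satisfies $D\le k(1+3l_E\bar T)\sigma$. In particular, for fixed $k$ the optimal states converge to $z_k$ in $W^{1,1}$ as $\sigma\to0$.*

*Proof.* Take $x_0=x_k(0)$ and $\mu(t,x)=(A(c_k(t)),\ell(t,x,w_k(t)),0)$. This pair has state $z_k$ and $D=0$, and its cost is at most

$$I_k(\xi_k)+(1+l_E\bar T)\sigma. \tag{3.5}$$

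The set of feedbacks is convex and weak* sequentially compact in $L^\infty$. Along a subsequence of a minimizing sequence, the feedbacks converge weak* and the states converge uniformly. The kernels $\sigma^{-n}\rho((x'-x(t))/\sigma)$ then converge in $L^1(dt\,dx')$. Thus the integrated state equation, $\Lambda$ and $D$ pass to the limit, which proves existence.

Now take any admissible pair. By the Lipschitz property of $\ell$,

$$\mu_\sigma(t,x(t))\in\operatorname{co}\Gamma_k(t,x(t))+\{0\}\times[-l_E\sigma,l_E\sigma]\times\{0\}.$$

Aumann's theorem [3] states that a bounded measurable compact-valued multifunction and its convex hull have the same set of integrals of selections. Apply it, together with measurable selection of the control, on each interval of a fine partition of $[0,\bar T]$. We obtain a process $\xi'=(x_0,c')$ whose state $z'$ satisfies

$$z'(\bar T)=z(\bar T),\qquad \|z'-z\|_\infty\le\sigma,\qquad d(\xi',\xi_k)=D,$$
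$$\int_0^{\bar T}\ell(t,x(t),w'(t))\,dt\le\Lambda+l_E\bar T\sigma.$$

Then $d(\xi',\bar\xi)\le\delta_1$ and $I_k(\xi')\le\Psi_k(z)+\Lambda+2l_E\bar T\sigma$. By (3.2),

$$\Psi_k(z)+\Lambda+k^{-1}D\ge I_k(\xi_k)-2l_E\bar T\sigma.$$

For an optimal pair, comparison with (3.5) gives the bound on $D$. The convergence follows from (3.4). $\square$

## 4. Generalized Differentiation

Let $\phi$ be an extended-real-valued function, finite at $a$. For $\varepsilon\ge0$ its *$\varepsilon$-subdifferential* is

$$\hat\partial_\varepsilon\phi(a)=\Big\{a^*\ \Big|\ \liminf_{a'\to a}\frac{\phi(a')-\phi(a)-\langle a^*,a'-a\rangle}{|a'-a|}\ge-\varepsilon\Big\}.$$

The *limiting subdifferential* $\partial\phi(a)$ consists of the limits of $a_j^*\in\hat\partial_{\varepsilon_j}\phi(a_j)$, where $a_j\to a$, $\phi(a_j)\to\phi(a)$ and $\varepsilon_j\to0$. The normal cone is $N(a;C)=\partial\iota_C(a)$. These are the constructions used in (1.3); see [15, Chapter 1].

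If $\phi$ is Lipschitzian and $C$ is closed around $a\in C$, then [14, Proposition 4.15]

$$\partial(\phi+\iota_C)(a)\subset\partial\phi(a)+N(a;C). \tag{4.1}$$

If $\phi_1$ is $\varepsilon_1$-Lipschitzian near $a$, the definition gives

$$\hat\partial_\varepsilon\phi(a)+\varepsilon_2B\subset\hat\partial_{\varepsilon+\varepsilon_1+\varepsilon_2}(\phi+\phi_1)(a). \tag{4.2}$$

Given $\lambda_0\ge0$ and a Lipschitzian arc $p$, put $L=\lambda_0f+\iota_{\operatorname{gph}F}$ and

$$\mathcal E_\varepsilon(t,x)=\{u\mid (u,p(t))\in\hat\partial_\varepsilon L(x,v)\text{ for some }v\in F(x),\ |v-\dot{\bar x}(t)|\le\varepsilon\}.$$

**4.1. DEFINITION.** A *test pair* $(g,S)$ consists of a locally Lipschitzian mapping $g:\mathbf R^{1+n}\to\mathbf R^m$, with $m$ arbitrary, and a Lebesgue null set $S\subset\mathbf R^{1+n}$ outside which $g$ is differentiable. We denote by $M(t;g,S)$ the set of all limits

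$$\lim_{j\to\infty}\big(u_j,\ \nabla g(t,x_j)(1,\dot{\bar x}(t))\big),$$

where $x_j\to\bar x(t)$, $(t,x_j)\notin S$, $\varepsilon_j\to0$ and $u_j\in\mathcal E_{\varepsilon_j}(t,x_j)$.

**4.2. PROPOSITION.** *Under (H1) and (H2), the following hold for a.e. $t$.*

*(i) There are $C,\varepsilon_0>0$, independent of $t$, $p$ and $\lambda_0$, such that $|u|\le C(|p(t)|+\lambda_0+\varepsilon)$ whenever $u\in\mathcal E_\varepsilon(t,x)$, $\varepsilon\le\varepsilon_0$ and $|x-\bar x(t)|\le\varepsilon_0$.*

*(ii) The set $M(t;g,S)$ is compact, and it has closed graph as a multifunction of $(p(t),\lambda_0)$.*

*Proof.* Fix one radius $R_1$ in (H1), and let $\varepsilon_0$ be smaller than $R_1$ and the corresponding $\delta$. For $u\ne0$, test the subgradient inequality at $x'=x+su/|u|$ and at a point $v'\in F(x')$ with $|v'-v|\le ls$. Letting $s\downarrow0$ gives

$$|u|\le l|p(t)|+(1+l)(l_f\lambda_0+\varepsilon),$$

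where $l_f$ is a Lipschitz constant of $f$ on a fixed compact part of $\operatorname{gph}F$. This proves (i). Assertion (ii) follows from (i), (4.2) and a diagonal choice of sequences. $\square$

**4.3. PROPOSITION.** *Let $\gamma_k\to\gamma$ weakly in $L^2$. If the sets $C(t)$ are closed and convex and $\operatorname{dist}(\gamma_k(t),C(t))\to0$ a.e., then $\gamma(t)\in C(t)$ a.e.*

*Proof.* By Mazur's theorem, suitable convex combinations of the tails of $(\gamma_k)$ converge to $\gamma$ a.e. Their distances to $C(t)$ tend to zero by convexity. $\square$

## 5. Necessary Conditions for Smooth Approximations

Given an arc $p_k$ and numbers $\lambda_{0k},h_k$, define

$$K_k(t,x)=\max_{c\in W(t)}\Big\{\alpha\big(\langle p_k(t),v\rangle-\lambda_{0k}\beta-h_k\big)-\ell(t,x,w)-2k^{-1}|c-c_k(t)|\Big\}. \tag{5.1}$$

This function is $l_E$-Lipschitzian in $x\in\bar x(t)+\delta B$, and hence differentiable in $x$ almost everywhere there.

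**5.1. THEOREM.** *For all large $k$ one can choose $\sigma_k\le1/k$ and an optimal solution $(x_0,\mu)$ of $(P_{k\sigma_k})$ with $D\le1/k$ and state $\hat z_k=(\hat x_k,\hat y_k,\hat\theta_k)$. One can further choose $\zeta_k\in\Omega_0$, vectors $\lambda_k=(\lambda_{ik})$ and $\zeta_k^*=(a_k,a_k',h_k)$ of norm at most one, and a Lipschitzian arc $p_k$, so that the following hold with $x_k^b(t):=\hat x_k(t)+\sigma_kb$.*

*(a) We have $\zeta_k\to\bar\zeta$ and $\lambda_{ik}\ge0$ for $i\le q$. If $1\le i\le q$ and $\varphi_i(\zeta_k)<0$, then $\lambda_{ik}=0$. Moreover,*

$$\zeta_k^*\in\hat\partial_0\Big(\sum_i\lambda_{ik}\varphi_i+\iota_\Omega\Big)(\zeta_k),\qquad |p_k(0)-a_k|\le2/k,\qquad p_k(\bar T)=-a_k'.$$

*(b) With $u_k(t,b):=-\nabla_xK_k(t,x_k^b(t))$,*

$$\dot p_k(t)=\int_Bu_k(t,b)\rho(b)\,db\quad\text{a.e.}$$

*(c) For a.e. $(t,b)$, the maximum defining $K_k(t,x_k^b(t))$ is attained at some $c$ with $|c-c_k(t)|\le\mu^d(t,x_k^b(t))$.*

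*(d) $\liminf_k\big(|\zeta_k^*|+|\lambda_k|+\|p_k\|_\infty\big)>0$.*

*Proof.* By Theorem 3.2, (3.3) and the Lipschitz property of $d_E$, we can take $\sigma=\sigma_k$ so small that $D\le1/k$ and

$$\Psi_k(\hat z_k)\ge\sigma\qquad\text{or}\qquad\int_0^{\bar T}\!\!\int_Bd_E(x_k^b(t),w_k(t))\rho(b)\,db\,dt>D. \tag{5.2}$$

Let $\zeta_k$ attain the minimum defining $\Psi_k(\hat z_k)$. By (3.2), (3.4) and (3.5), we have $\Psi_k(\hat z_k)\to0$ and $\zeta_k\to\bar\zeta$. With the $\nu_i$ evaluated at $(\zeta_k,\hat y_k(\bar T))$, put

$$\Theta=\sqrt{\Psi_k(\hat z_k)^2+\sigma^2},\qquad \zeta_k^*=\frac{\zeta(\hat z_k)-\zeta_k}{\Theta},\qquad \lambda_{ik}=\frac{\nu_i}{\Theta}.$$

The function $s\mapsto(s^+)^2$ is of class $C^1$. Hence, when $\zeta_k$ is replaced by $\zeta'$, the increment of $\sqrt{\Phi_k^2+\sigma^2}$ is

$$\sum_i\lambda_{ik}\big(\varphi_i(\zeta')-\varphi_i(\zeta_k)\big)-\langle\zeta_k^*,\zeta'-\zeta_k\rangle+o(|\zeta'-\zeta_k|).$$

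It is nonnegative on $\Omega_0$, which gives the inclusion in (a).

The pair $(x_0,\mu)$ remains optimal if $\Psi_k(z)$ is replaced by its majorant $\Phi_k(\zeta_k,\zeta(z),y(\bar T))$. The resulting endpoint cost is of class $C^1$, with gradient $(\zeta_k^*,\lambda_{0k})$ at the optimum. The constraint $D\le\delta_1/2$ is inactive. Write

$$\mathcal K[\mu](t,x,p)=\langle(p,-\lambda_{0k},-h_k),\mu^z(t,x)\rangle-\mu^\ell(t,x)-2k^{-1}\mu^d(t,x),$$

and let $p_k$ solve the linear equation

$$\dot p_k=-\nabla_x\mathcal K[\mu_\sigma](t,\hat x_k(t),p_k),\qquad p_k(\bar T)=-a_k'.$$

For $e\in\mathbf R^n$ and a feedback $\mu'$, differentiate the cost along $(x_0+se,\ \mu+s(\mu'-\mu))$ at $s=0+$. The variational equation and integration by parts yield

$$0\le\langle a_k-p_k(0),e\rangle+2k^{-1}|e|-\int_0^{\bar T}\mathcal K[\mu'_\sigma-\mu_\sigma](t,\hat x_k(t),p_k(t))\,dt.$$

Taking $\mu'=\mu$ completes (a).

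Next take $e=0$, and let $\mu'$ be a measurable pointwise maximizer of $\mathcal K$. Since $\rho>0$ inside $B$,

$$\mathcal K[\mu](t,x_k^b(t),p_k(t))=K_k(t,x_k^b(t))\quad\text{for a.e. }(t,b). \tag{5.3}$$

Therefore

$$\dot p_k(t)=\sigma^{-1}\int_BK_k(t,x_k^b(t))\nabla\rho(b)\,db,$$

and integration by parts gives (b). By (5.3), $\mu(t,x_k^b(t))$ is a convex combination of points of $\Gamma_k$ generated by maximizers in (5.1). At least one of these points has last coordinate at most $\mu^d$. This proves (c).

It remains to prove (d). In the first case of (5.2), $|\zeta_k^*|^2+|\lambda_k|^2\ge1/2$. In the second case, the inequality $\mu^d(t,x)<d_E(x,w_k(t))$, with $x=x_k^b(t)$, holds on a set of $(t,b)$ of positive measure. By (c), at some such point there is a maximizer $(\alpha,w)$ with $w\notin E(x)$.

Apart from $-\ell$, the maximand in (5.1) is Lipschitzian in $w$ with constant

$$N_k=\tfrac32(\|p_k\|_\infty+\lambda_{0k})+2k^{-1}.$$

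Suppose $\ell(t,x,w)<\delta$. Then $w$ is interior to $Q(t)+3\delta B$. Moving $w$ a small distance $s$ toward a nearest point of $E(x)$ lowers $\ell$ by at least $s/2$, so $N_k\ge1/2$.

Suppose instead $\ell(t,x,w)=\delta$. For large $k$ we have $\ell(t,x,\bar w(t))\le l_E|x-\bar x(t)|\le\delta/2$. Comparison with $(\alpha,\bar w(t))$ gives $N_k\operatorname{diam}W(t)\ge\delta/2$. The diameter does not depend on $t$ or $k$, so (d) follows. $\square$

## 6. Necessary Conditions for Differential Inclusions

**6.1. THEOREM.** *Let $(\bar x,\bar T)$ be a $W^{1,1}$-local minimizer of $(P)$, and assume (H1)–(H3). Then there exist numbers $\lambda_0,\dots,\lambda_{q+r}$ and a Lipschitzian arc $p:[0,\bar T]\to\mathbf R^n$, not all zero, and a number $\bar H$ such that*

$$\lambda_i\ge0\ \ (0\le i\le q),\qquad \lambda_i\varphi_i(\bar\zeta)=0\ \ (1\le i\le q), \tag{6.1}$$

$$(p(0),-p(\bar T),\bar H)\in\partial\Big(\sum_{i=0}^{q+r}\lambda_i\varphi_i+\iota_\Omega\Big)(\bar\zeta). \tag{6.2}$$

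*For a.e. $t$ and all $v\in F(\bar x(t))$ with $|v-\dot{\bar x}(t)|<R$,*

$$H(\bar x(t),v,p(t),\lambda_0)\le H(\bar x(t),\dot{\bar x}(t),p(t),\lambda_0)=\bar H. \tag{6.3}$$

*With these same multipliers, every test pair $(g,S)$ satisfies*

$$\Big(\dot p(t),\frac d{dt}g(t,\bar x(t))\Big)\in\operatorname{co}M(t;g,S)\quad\text{a.e. }t\in[0,\bar T]. \tag{6.4}$$

*Proof.* We first fix $R_0<R$ and prove the theorem with (6.3) restricted to $|v-\dot{\bar x}(t)|\le R_0$.

*Step 1: the multipliers.* Take the objects of Theorem 5.1. Since $|p_k(\bar T)|\le1$ and $|\dot p_k|\le l_E$, we may assume that $p_k\to p$ uniformly, $\dot p_k\to\dot p$ weakly in $L^2$, $\lambda_k\to\lambda$ and $h_k\to\bar H$. Assertion (a) and (4.2) give (6.1) and (6.2).

By (3.2) and (3.4), the equi-Lipschitzian arcs $\hat x_k$ converge to $\bar x$ in $W^{1,1}$. The function

$$\Delta_k(t,b)=\mu^d(t,x_k^b(t))+|c_k(t)-\bar c(t)|,$$

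where $\mu$ is the $k$th optimal feedback, has integral at most $2/k$ with respect to $\rho(b)\,db\,dt$. Pass to a subsequence along which $\dot{\hat x}_k\to\dot{\bar x}$ and $\Delta_k\to0$ a.e. This subsequence does not depend on any test pair.

*Step 2: the maximum condition.* For a.e. $(t,b)$, assertion (c) provides maximizers $(\alpha,w)$ in (5.1), at the points $x=x_k^b(t)$, that converge to $(1,\bar w(t))$. We suppress their index $k$.

Let $v'\in F(\bar x(t))$ with $|v'-\dot{\bar x}(t)|\le R_0$, and put $w'=(v',f(\bar x(t),v'))$. Then $w'\in Q(t)$ and $\ell(t,x,w')\to0$. Comparing $(\alpha,w)$ with $(\alpha',w')$ and passing to the limit gives

$$\alpha'\big[H(\bar x(t),v',p(t),\lambda_0)-\bar H\big]\le H(\bar x(t),\dot{\bar x}(t),p(t),\lambda_0)-\bar H$$

for all $\alpha'\in[\frac12,\frac32]$. The choice $v'=\dot{\bar x}(t)$ shows that the right-hand side is zero. This proves (6.3) with radius $R_0$.

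If $\lambda=0$ and $p\equiv0$, then $\bar H=0$ and $\zeta_k^*\to0$, contrary to (d). So the multipliers are nontrivial.

*Step 3: subgradients on the translated arcs.* We claim that, for a.e. $(t,b)$, there are $\varepsilon_k\to0$ such that

$$u_k(t,b)\in\mathcal E_{\varepsilon_k}(t,x_k^b(t))\quad\text{for all large }k. \tag{6.5}$$

Keep the notation of Step 2, and let $w_0=(v_0,f(x,v_0))$ be a point of $E(x)$ nearest to $w$. By (3.1), $w_0\to\bar w(t)$. For large $k$, the point $w$ is interior to $Q(t)+\delta B$ and $\ell(t,x,w)=|w-w_0|$.

Take $(x',v')\in\operatorname{gph}F$ near $(x,v_0)$ and put $w'=(v',f(x',v'))$. Then $w+w'-w_0\in Q(t)+\delta B$, and

$$\ell(t,x',w+w'-w_0)\le|w-w_0|.$$

Using the control $(\alpha,w+w'-w_0)$ at $x'$ in (5.1), we obtain

$$K_k(t,x')-K_k(t,x)\ge\alpha\langle p_k(t),v'-v_0\rangle-\alpha\lambda_{0k}\big(f(x',v')-f(x,v_0)\big)-2k^{-1}|w'-w_0|.$$

The left-hand side equals $-\langle u_k(t,b),x'-x\rangle+o(|x'-x|)$. Let $l_f$ be a Lipschitz constant of $f$ near $(\bar x(t),\dot{\bar x}(t))$. Then

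$$(u_k(t,b),\alpha p_k(t))\in\hat\partial_{2(1+l_f)/k}\big(\alpha\lambda_{0k}f+\iota_{\operatorname{gph}F}\big)(x,v_0).$$

Since $\alpha p_k(t)\to p(t)$ and $\alpha\lambda_{0k}\to\lambda_0$, (4.2) gives (6.5).

*Step 4: the pathwise inclusion.* Fix a test pair $(g,S)$. By Fubini's theorem, for a.e. $(t,b)$ none of the points $(t,x_k^b(t))$ belongs to $S$. All translates of $\hat x_k$ have the same velocity, so

$$G_k(t,b):=\frac d{dt}g(t,x_k^b(t))=\nabla g(t,x_k^b(t))\,(1,\dot{\hat x}_k(t))\quad\text{a.e.}$$

The pairs $(u_k,G_k)$ are uniformly bounded. By (6.5) and Step 1, for a.e. $(t,b)$ all their cluster points lie in $M(t;g,S)$.

Put $g_k(t)=\int_Bg(t,x_k^b(t))\rho(b)\,db$. By (b),

$$(\dot p_k(t),\dot g_k(t))=\int_B(u_k(t,b),G_k(t,b))\rho(b)\,db.$$

Jensen's inequality and bounded convergence show that the distance of this vector to the compact convex set $\operatorname{co}M(t;g,S)$ tends to zero for a.e. $t$. The functions $g_k$ are equi-Lipschitzian and converge uniformly to $g(\cdot,\bar x(\cdot))$, so their derivatives converge weakly in $L^2$. Proposition 4.3 yields (6.4).

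*Step 5: the full radius.* Let $R_0$ run through a sequence increasing to $R$. The conditions obtained are invariant under positive scaling of $(\lambda,p,\bar H)$, so we normalize them by $|\lambda|+\|p\|_\infty=1$.

The numbers $\bar H$ are bounded by (6.3). The arcs $p$ are equi-Lipschitzian by (6.4) and Proposition 4.2(i). Along a convergent subsequence, the normalization, (6.1) and (6.3) pass to the limit directly. Condition (6.2) passes by (4.2), and (6.4) passes by Propositions 4.2(ii) and 4.3. $\square$

**6.2. COROLLARY.** *The multipliers of Theorem 6.1 satisfy (1.3) a.e. and*

$$(p(0),-p(\bar T),\bar H)\in\partial\Big(\sum_i\lambda_i\varphi_i\Big)(\bar\zeta)+N(\bar\zeta;\Omega).$$

*In particular, they satisfy all the conclusions of [14, Theorem 6.1].*

*Proof.* Take $g=0$ and apply (4.1). By (6.3), $\bar H$ is the mean value of the pseudo-Hamiltonian. $\square$

The next consequence does not involve test mappings.

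**6.3. COROLLARY.** *Let $\tau\in C^1(\mathbf R^n)$, and let $S_0\subset\mathbf R^n$ be a null set. For a.e. $t$ with $\langle\nabla\tau(\bar x(t)),\dot{\bar x}(t)\rangle\ne0$, the multipliers of Theorem 6.1 satisfy*

$$\dot p(t)\in\operatorname{co}\big\{\lim u_j\ \big|\ u_j\in\mathcal E_{\varepsilon_j}(t,x_j),\ \varepsilon_j\to0,\ x_j\to\bar x(t),\ x_j\notin S_0,\ \tau(x_j)=\tau(\bar x(t))\big\}. \tag{6.6}$$

*Proof.* We may assume that $S_0$ is Borel. For $a\in\mathbf R$, let $\mathcal N(a)$ be the closure of

$$\{(x,v,u,\pi,\varepsilon)\mid \tau(x)=a,\ x\notin S_0,\ (u,\pi)\in\hat\partial_\varepsilon L(x,v)\}.$$

The relation $(u,\pi)\in\hat\partial_\varepsilon L(x,v)$ is Borel, and continuous images of Borel sets are Lebesgue measurable. Hence $\mathcal N$ is a measurable multifunction. Apply Lusin's theorem to the countably many functions $\min\{1,\operatorname{dist}(\omega,\mathcal N(\cdot))\}$, where $\omega$ has rational coordinates. We obtain countably many compact sets that cover almost all of $\mathbf R$ and over each of which $\mathcal N$ has closed graph.

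Fix one such set $Z$, and put $\phi(a)=\int_0^a1_Z$. Let $Z_0$ be a Borel null set outside which $\phi'=1_Z$. Then

$$g=\phi\circ\tau,\qquad S=\mathbf R\times\big(S_0\cup\{x\mid\tau(x)\in Z_0,\ \nabla\tau(x)\ne0\}\big)$$

is a test pair. Write $a(t)=\tau(\bar x(t))$, and consider $t$ with $\dot a(t)\ne0$ and $a(t)\in Z\setminus Z_0$.

For $x$ near $\bar x(t)$ with $(t,x)\notin S$, we have $\nabla_xg=1_Z(\tau(x))\nabla\tau(x)$. So the last coordinate of every point of $M(t;g,S)$ is either $0$ or $\dot a(t)$. The last coordinate on the left of (6.4) is $\dot a(t)$. The convex combination in (6.4) therefore uses only sequences with $\tau(x_j)\in Z$ for all large $j$.

Let $u=\lim u_j$ for such a sequence. The closed graph property gives

$$(\bar x(t),\dot{\bar x}(t),u,p(t),0)\in\mathcal N(a(t)).$$

By the definition of $\mathcal N$ and (4.2), $u$ belongs to the set in braces in (6.6).

Finally, $\dot a=0$ a.e. on the preimage under $a(\cdot)$ of any null set. The countably many sets $Z$ thus account for almost all $t$ with $\dot a(t)\ne0$. $\square$

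For an application, let $n\ge2$ and let $(X,V):\mathbf R^n\to\mathbf R^n\times\mathbf R$ be Lipschitzian and of class $W^{2,s}_{\rm loc}$, where $s>n-1$. Choose a sequence of mollifications of $(\nabla X,\nabla V)$ whose successive differences are summable in $W^{1,s}$ on every ball. By Fubini's theorem and Morrey's inequality in dimension $n-1$, it converges locally uniformly on almost every hyperplane $\{x_i=a\}$. Denote its limit, where it exists, by $(X',V')$. This limit equals $(\nabla X,\nabla V)$ a.e.

**6.4. COROLLARY.** *In the setting of Theorem 6.1, write $F(x)=X(x)+F_0(x)$ and $f(x,v)=V(x)+f_0(x,v-X(x))$, with $(X,V)$ as above. Put $L_0=\lambda_0f_0+\iota_{\operatorname{gph}F_0}$. Then, a.e. on $\{\dot{\bar x}\ne0\}$,*

$$\dot p+X'(\bar x)^*p-\lambda_0V'(\bar x)\in\operatorname{co}\{u\mid(u,p)\in\partial L_0(\bar x,\dot{\bar x}-X(\bar x))\}.$$

*If $F_0$ and $f_0$ do not depend on $x$, this is the equation $\dot p=-X'(\bar x)^*p+\lambda_0V'(\bar x)$.*

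*Proof.* Let $S_0$ be the null set where $(X,V)$ is not differentiable or its derivative differs from $(X',V')$. For $x\notin S_0$, substitution in the definition shows that $(u,p)\in\hat\partial_\varepsilon L(x,v)$ implies

$$(u+X'(x)^*p-\lambda_0V'(x),\ p)\in\hat\partial_{C\varepsilon}L_0(x,v-X(x)),$$

where $C$ depends only on the Lipschitz constant of $X$.

Apply (6.6) with $\tau(x)=x_i$. For a.e. $t$ with $\dot{\bar x}_i(t)\ne0$, the pair $(X',V')$ is continuous on the hyperplane $\{x_i=\bar x_i(t)\}$. We may therefore pass to the limit in the last inclusion. Now let $i=1,\dots,n$. $\square$

**6.5. Example.** Let $\chi\ge0$ be a nonzero smooth even function supported in $\{1\le|s|\le2\}$. Put $\kappa=\max_{s>0}\chi(s)/s$, and define on $\mathbf R^2$

$$f(x)=1+\kappa x_2+\sum_{j\ge1}2^{-j}\chi(2^jx_2)\sin(2^jx_1).$$

At each point at most one term of the series is nonzero. The function $f$ is Lipschitzian, and it is smooth off the axis $\{x_2=0\}$. Consider the free-time problem

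$$\text{minimize}\ \int_0^Tf(x)\,dt,\qquad |\dot x|=1,\quad x(0)=(0,0),\quad x(T)=(1,0),$$

with the endpoint conditions placed in $\Omega$. We test the arc $\bar x(t)=(t,0)$, $\bar T=1$.

Conditions (6.2) and (6.3) hold exactly when $\bar H=0$ and $p\equiv(\lambda_0,0)$. By nontriviality we may take $\lambda_0=1$.

By the mean value theorem, $\chi'(s_0)=\kappa$ for some $s_0$. Hence $\nabla f(x)=0$ whenever $x_2=2^{-j}s_0$ and $\sin(2^jx_1)=-1$. These points accumulate at every point of the axis, so $0\in\partial f(\bar x(t))$ and $0\in\partial(-f)(\bar x(t))$. Thus (1.3) holds, even without the convex hull. The Hamiltonian inclusion for $|p|-f(x)$ also holds without convexification.

Pointwise upper Dini derivatives do not reject the arc either. For a.e. $t$ the sequence $2^jt$ is dense modulo $2\pi$. The upper Dini derivative of $f$ at $\bar x(t)$ in any direction $e$ is then at least $\kappa e_2+\kappa|e_2|\ge0$.

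Now take $S=\{x_2=0\}$ and the Lipschitzian function

$$g(x)=\sum_{j\ge1}2^{-j}\chi'(2^jx_2)\cos(2^jx_1).$$

Off the axis, $\partial f/\partial x_2+\partial g/\partial x_1=\kappa$ and $\mathcal E_\varepsilon(t,x)\subset\nabla f(x)+\varepsilon B$. So every $(u,\gamma)\in M(t;g,S)$ satisfies $u_2+\gamma=\kappa$. Since $g$ vanishes on the axis, (6.4) requires $\dot p_2=\kappa>0$, whereas $p$ is constant. By Theorem 6.1, $\bar x$ is not a $W^{1,1}$-local minimizer.

We turn to time-dependent data. Put $L(t,x,v)=\lambda_0f(t,x,v)+\iota_{\operatorname{gph}F}(t,x,v)$ and $L_t=L(t,\cdot,\cdot)$.

**6.6. THEOREM.** *Let $(\bar x,\bar T)$ be a $W^{1,1}$-local minimizer of $(P)$ with data $F(t,x)$ and $f(t,x,v)$. Assume (H3), and assume (H1) and (H2) with $(t,x)$ as the state variable. Then there exist $\lambda$ and a Lipschitzian arc $p$, not both zero, and a Lipschitzian function $h$ with the following properties. Condition (6.1) holds, (6.2) holds with $h(\bar T)$ in place of $\bar H$, and (6.3) holds with $h(t)$ in place of $\bar H$. Moreover, for a.e. $t$,*

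$$(-\dot h,\dot p)\in\operatorname{co}\{(u^0,u)\mid (u^0,u,p)\in\partial L(t,\bar x,\dot{\bar x})\ \text{ and }\ (u,p)\in\partial L_t(\bar x,\dot{\bar x})\}. \tag{6.7}$$

*Proof.* Add a state $x^0$ with $\dot x^0=1$, $x^0(0)=0$ and $x^0(T)$ free. Theorem 6.1 gives multipliers $\lambda$, $(p^0,p)$ and $\bar H$, with $p^0(\bar T)=0$. Put $h=\bar H-p^0$. Conditions (6.1)–(6.3) then take the stated form. If $\lambda=0$ and $p\equiv0$, then $h\equiv0$ and hence $p^0\equiv0$, contrary to nontriviality.

Apply Corollary 6.3 with $\tau=x^0$. It represents $(-\dot h(t),\dot p(t))$ as a convex combination of limits of vectors $(u_j^0,u_j)$ with

$$(u_j^0,u_j,p(t))\in\hat\partial_{\varepsilon_j}L(t,x_j,v_j),$$

all at the same time $t$. Restricting the subgradient inequality to this time gives $(u_j,p(t))\in\hat\partial_{\varepsilon_j}L_t(x_j,v_j)$. Passing to the limit in both inclusions proves (6.7). $\square$

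The last result identifies what the family of tests (6.4) expresses. It does not assume optimality.

**6.7. THEOREM.** *Let $\bar x$ be a Lipschitzian trajectory of (1.2) for which (H1) and (H2) hold. Let $\lambda_0\ge0$, and let $p$ be Lipschitzian. The following are equivalent.*

*(a) Inclusion (6.4) holds for all test pairs.*

*(b) Inclusion (6.4) holds for all test pairs with scalar $g$.*

*(c) For each null set $S\subset\mathbf R^{1+n}$ there are Lipschitzian arcs $x_k\to\bar x$ in $W^{1,1}$, numbers $\varepsilon_k\to0$, and uniformly bounded measurable functions $u_k\to\dot p$ weakly in $L^2$, such that*

$$(t,x_k(t))\notin S,\qquad u_k(t)\in\mathcal E_{\varepsilon_k}(t,x_k(t)) \tag{6.8}$$

*outside a set of $t$ of measure at most $\varepsilon_k$.*

*Proof.* The implication (a)$\Rightarrow$(b) is trivial.

Assume (c) and fix $(g,S)$. We may suppose that $\sum\varepsilon_k<\infty$. Put $G_k=\nabla g(t,x_k)(1,\dot{\bar x})$ where (6.8) holds, and $G_k=0$ elsewhere. The functions $G_k$ are uniformly bounded, and $G_k-\frac d{dt}g(t,x_k)\to0$ in $L^1$. Hence $G_k\to\frac d{dt}g(t,\bar x)$ weakly in $L^2$. For a.e. $t$, all cluster points of $(u_k(t),G_k(t))$ lie in $M(t;g,S)$. Proposition 4.3 gives (a).

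Now assume (b). Enlarge $S$ to a Borel null set that includes the exceptional times of Proposition 4.2, and put $N=C(\|p\|_\infty+\lambda_0+\varepsilon_0)$. For a right-continuous step function $y:[0,\bar T]\to\mathbf R^n$, write $\|y\|=|y(0)|+\operatorname{Var}y$.

Let $\mathcal A_\varepsilon$ be the set of measurable $u$ with $|u|\le N$ for which there is a step function $y$ with $\|y\|\le\varepsilon$ such that (6.8) holds for $(\bar x+y,u,\varepsilon)$ outside a set of measure at most $\varepsilon$. Let $\mathcal A$ be the intersection, over $\varepsilon>0$, of the weak $L^2$-closures of the sets $\mathcal A_\varepsilon$. It is weakly compact.

The set $\mathcal A$ is also convex. Indeed, let $u,u'\in\mathcal A$, and let $I$ be a finite union of intervals. Splicing two step functions along $I$ increases the sum of their norms by at most a factor depending on $I$. Hence $1_Iu+(1-1_I)u'\in\mathcal A$. Now let $1_I$ converge weakly to a constant.

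It suffices to prove that $\dot p\in\mathcal A$. The weak topology is metrizable on bounded sets, and the jumps of a step function can be replaced by linear pieces on arbitrarily short intervals without increasing its norm. This then gives (c).

Suppose that $\dot p\notin\mathcal A$. By separation there is a continuous $e$ such that

$$\int_0^{\bar T}\langle e,u\rangle\,dt<\int_0^{\bar T}\langle e,\dot p\rangle\,dt\qquad\forall u\in\mathcal A. \tag{6.9}$$

If $\mathcal A$ is empty, take $e=0$. For $0<\varepsilon\le\varepsilon_0$ define

$$a(t,\xi)=\sup\{\langle e(t),u\rangle\mid u\in\mathcal E_\varepsilon(t,\bar x(t)+\xi)\}$$

if this set is nonempty, $|\xi|\le\varepsilon$ and $(t,\bar x(t)+\xi)\notin S$. Call all other points *exceptional*, and put $a=-1/\varepsilon$ there. The function $a$ is bounded. It is universally measurable, because the subgradient relation is Borel. Put

$$\psi(t,\xi)=\sup_y\Big\{\int_t^{\bar T}a(s,y(s))\,ds-\varepsilon^{-1}\big(|y(t)-\xi|+\operatorname{Var}_{[t,\bar T]}y\big)\Big\},$$

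where the supremum is over step functions.

The function $\psi$ is $\varepsilon^{-1}$-Lipschitzian in $\xi$, and $\psi(\bar T,\cdot)=0$. For $t<t'$, extending $y$ by the constant $\xi$, or restricting it, gives

$$\int_t^{t'}a(s,\xi)\,ds\le\psi(t,\xi)-\psi(t',\xi)\le(t'-t)\sup|a|.$$

So $\psi$ is Lipschitzian, and $\partial\psi/\partial t+a\le0$ a.e.

Let $g(t,x)=\psi(t,x-\bar x(t))$, extended constantly in $t$ outside $[0,\bar T]$. For $t\in[0,\bar T]$, outside a null set $S'\supset S$ we have

$$\nabla g(t,x)(1,\dot{\bar x}(t))\le-a(t,x-\bar x(t)).$$

Hence $\langle e(t),u\rangle+\gamma\le0$ for all $(u,\gamma)\in M(t;g,S')$. Integrating (6.4) gives $\int\langle e,\dot p\rangle\,dt\le\psi(0,0)$.

Choose a nearly optimal $y$ for $\psi(0,0)$, and let $Z$ be the set of times at which $(t,y(t))$ is exceptional. By measurable selection, choose $u(t)$ nearly attaining $a(t,y(t))$ off $Z$, and put $u=0$ on $Z$. We can arrange that

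$$\int_0^{\bar T}\langle e,u\rangle\,dt-\varepsilon^{-1}(\operatorname{mes}Z+\|y\|)\ge\int_0^{\bar T}\langle e,\dot p\rangle\,dt-\varepsilon.$$

Thus $u\in\mathcal A_{C'\varepsilon}$, with $C'\ge1$ independent of $\varepsilon$. A weak cluster point of these functions as $\varepsilon\to0$ belongs to $\mathcal A$ and violates (6.9). $\square$

## 7. Concluding Remarks

**7.1. Remark.** Corollary 6.4 fails for $n\ge3$ and $1\le s<n-1$. Write $x=(x_1,x')$, let $F$ be the unit sphere, and take

$$f=V=1+|x'|+\langle e,x'\rangle,\qquad 0<|e|<1.$$

Then $V\in W^{2,s}_{\rm loc}$, and a segment of the $x_1$-axis is optimal between its endpoints. Conditions (6.2) and (6.3) force $\lambda_0>0$ and $\dot p=0$. On the axis, however, the radially mollified gradients of $V$ equal $(0,e)\ne0$. We have not settled the case $s=n-1$.

**7.2. Remark.** In Example 6.5 the gain over (1.3) comes from oscillation at arbitrarily small scales. We claim no gain for piecewise smooth data.

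**7.3. Remark.** The results in [4, 7, 9, 10, 16] also cover minimizers with unbounded velocity, integrable Lipschitz moduli, measurable time dependence or state constraints. We have not proved (6.4) in those settings. We also do not know whether (6.4) can be derived from the discrete approximations of [14], whose adjoint relations sample the data only at grid points.
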